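\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\se}{\mathrm{sq}}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Minimax Risk for the Masses of an Arbitrary
Sample-Dependent Partition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The missing mass is the probability of a set chosen by looking at the
sample. We determine the worst-case cost of such a choice. An
arbitrary known rule uses $n$ samples to partition an alphabet of size
$k\le n$ into $r$ cells, and the cell probabilities must be estimated
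from the same samples. Under Kullback--Leibler, squared Hellinger and
$\chi^2$ loss, the minimax risk of the hardest rule is
$\min\{\sqrt r\,k^{3/4},k\}/n$, up to absolute constants. For a single
event, such as the error of a trained classifier, the training sample
is therefore worth $\Theta(n/k^{3/4})$ fresh samples in the worst case.
For a single event under squared error, the coefficient of $1/n$ is
shown to have order between $k^{2/3}$ and $k^{3/4}$.
\end{abstract}

\section{Introduction}

Many probabilities have to be estimated from the very sample that
defines them. The classical example is the missing mass, the total
probability of the symbols that did not occur~\cite{Good}. Others are
the error probability of a trained classifier, the entries of its
confusion matrix, and the cell probabilities of a fitted quantizer or
decision tree. Empirical frequencies are biased in all of these cases.
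For the missing mass, the Good--Turing formula repairs the bias. We ask
how well it can be repaired in general.

Let $p$ be an unknown distribution on a known alphabet $\cX$ of size
$k$, and let $X^n=(X_1,\ldots,X_n)$ be drawn independently from $p$. A
\emph{rule} $S$ with $r$ cells assigns to each $x^n\in\cX^n$ a
partition $S_1(x^n),\ldots,S_r(x^n)$ of $\cX$, with empty cells
allowed. No symmetry or stability is assumed. The quantity to be
estimated is the probability vector
\[
M\triangleq\big(p(S_1(X^n)),\ldots,p(S_r(X^n))\big).
\]
If $S_1$ is the set of unseen symbols, then $M_1$ is the missing mass.
If the symbols are labelled examples and $S_1$ contains those
misclassified by a model trained on $X^n$, then $M_1$ is the test error
of that model.

An estimator $\hat M(X^n)$ is a probability vector of length $r$. It
may be designed with knowledge of the rule. We use the losses
\begin{align*}
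H^2(M,\hat M)&=\textstyle\sum_i\big(M_i^{1/2}-\hat M_i^{1/2}\big)^2,\\
\KL(M,\hat M)&=\textstyle\sum_i M_i\ln(M_i/\hat M_i),\\
\chi^2(M,\hat M)&=\textstyle\sum_i(M_i-\hat M_i)^2/\hat M_i,
\end{align*}
and, for $r=2$, the squared error $\se(M,\hat M)=(M_1-\hat M_1)^2$.
They satisfy the standard inequalities
\begin{equation}
\se\le H^2\le\KL\le\chi^2.\label{eq:order}
\end{equation}
For a loss $\ell$, the minimax risk of the hardest rule is
\[
R^\ell_n(k,r)\triangleq\max_S\ \inf_{\hat M}\ \sup_p\
\E_{X^n\sim p}\,\ell(M,\hat M).
\]
We study this quantity for $2\le r\le k\le n$. The letters $c,C$ denote
positive absolute constants whose values may change, and $\asymp$
denotes equality up to such constants.

\subsection{Missing mass and previous results}

Two benchmarks come from distribution estimation~\cite{KOPS}. A rule
that ignores the sample has KL risk of order at most $r/n$. For any
rule, one can estimate all of $p$ and sum over the cells, at a risk of
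order at most $k/n$.

The missing mass behaves like a fixed event. Rajaraman, Thangaraj and
Suresh~\cite{RTS} proved that its minimax squared error has order
$1/n$, with no dependence on the alphabet. Acharya et al.~\cite{ABKS}
sharpened the constants, and Yi and You~\cite{YY} showed that the
constant $0.608\ldots$ of the Good--Turing estimator is optimal. The
authors of~\cite{RTS} observed that the method of priors applies to
targets depending on both the distribution and the sample. They used a
Dirichlet prior, and asked whether other priors do better. That
observation is our starting point.

Feldman, Kale, Raman, Talwar and Tewari~\cite{FKRTT} give a general
framework for estimating the probabilities of data-dependent events.
Gastpar et al.~\cite{GNSW} relate the estimability of test error to a
posterior variance. They show that stable learning rules are estimable,
and that some rules on alphabets of size of order $n^2$ are not.
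Elder~\cite{Elder} had earlier used codes to build posteriors with a
large variance in one direction. The closest work to ours is that of
Feldman, Kale, Majid and Talwar~\cite{FKMT}, who approach
data-dependent probability estimation through the sample amplification
of Axelrod et al.~\cite{AGSV}. Our upper bound also uses amplification,
and we claim no priority for that idea. We are not aware of an earlier
determination of $R_n^\ell(k,r)$ in the range $n\ge k$.

\subsection{New results}

Our main result, Theorem~\ref{thm:main}, states that for all
$2\le r\le k\le n$ and $\ell\in\{H^2,\KL,\chi^2\}$,
\[
R_n^\ell(k,r)\asymp\frac{\min\{\sqrt r\,k^{3/4},\ k\}}{n}.
\]
No logarithmic factor is lost. For a single event, neither benchmark is
correct: every rule can be evaluated at risk $O(k^{3/4}/n)$, and for
some rule this cannot be improved. At the other end, a sample-dependent
partition with only $\sqrt k$ cells can be as hard to evaluate as the
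entire distribution.

The upper bound rests on an information inequality. By
Corollary~\ref{cor:info}, for $n\ge k$,
\[
\sup I(X_{n+1};X_{n+2}\mid X^n)\asymp\frac{k^{3/2}}{n^2},
\]
where the supremum is over all mixtures of i.i.d.\ sequences on $k$
symbols. The pinning lemma~\cite{Montanari,RT} controls such
information on average over $n$. Here it is controlled at every $n$.

For the lower bound, Dirichlet priors are of no use. We construct a
prior from many random lists of forbidden sets. Its posterior is an
exact product, and the ambiguity left in every list is governed by one
statistic, the number of distinct symbols seen.

For squared error our answer is not sharp. Theorem~\ref{thm:sq} gives
\[
R_n^{\se}(k,2)\le\frac{Ck^{3/4}}{n},\qquad
\liminf_{n\to\infty}nR_n^{\se}(k,2)\ge ck^{2/3}.
\]
This rules out both $k$ and $\sqrt k$ as the order of the coefficient.

Section~\ref{sec:upper} proves the upper bound.
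Section~\ref{sec:lists} proves the matching lower bound, and
Section~\ref{sec:gauss} treats squared error.

\section{Risk of the Smoothed Posterior Mean}
\label{sec:upper}

We bound the Bayes risk for every prior and then apply the minimax
theorem. The argument measures the value of one additional sample in
two ways. It is small under every prior, because an additional sample
can almost be simulated. It would be large if $M$ were poorly known.

Fix a prior. Let $P$ be drawn from it, and let $X_1,X_2,\ldots$ be
i.i.d.\ from $P$. Define
\[
q_t=\E[P\mid X^t],\quad D_t=\E\,\KL(P,q_t),\quad
\Delta_n=D_n-D_{n+1}.
\]
The posterior mean $q_t$ minimizes $\E\,\KL(P,q)$ among all estimators
$q$ based on $X^t$, including randomized ones. By exchangeability,
\begin{equation}
\Delta_n=I(X_{n+1};X_{n+2}\mid X^n).\label{eq:cmi}
\end{equation}
In this section, $\|\cdot\|_s$ is the $L^s$ norm under the joint law of
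$P$ and the samples.

\subsection{Value of one additional sample}

The first lemma is a one-sample form of amplification by
duplication~\cite{AGSV}.

\begin{lemma}\label{lem:dup}
Let $X^n$ be i.i.d.\ from $p$. Append a copy of a uniformly chosen
entry, and permute the $n+1$ entries uniformly. The resulting sequence
has a density $\Lambda_p$ with respect to $p^{n+1}$, and
\[
\E_{p^{n+1}}(\Lambda_p-1)^2\le 2k/n^2.
\]
\end{lemma}
\begin{IEEEproof}
The same law is obtained by choosing an ordered pair of distinct
positions uniformly, filling all positions but the second independently
from $p$, and copying the first into the second. Hence
\[
\Lambda_p(y)=\binom{n+1}{2}^{-1}\sum_{i<j}
\frac{\ind(y_i=y_j)}{p(y_i)}.
\]
Under $p^{n+1}$, each summand has conditional mean one given either of
its arguments. The summands are therefore uncorrelated. Each has
variance $|\mathrm{supp}\,p|-1\le k$.
\end{IEEEproof}

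To use this change of measure, we need a second moment of the loss that
is uniform over priors.

\begin{lemma}\label{lem:moment}
For every prior and $t\ge1$, $\|\KL(P,q_t)\|_2\le Ck/t$.
\end{lemma}
\begin{IEEEproof}
Write $\KL(P,q_t)=\sum_u d(P(u),q_t(u))$, where
$d(a,b)=a\ln(a/b)-a+b$. If $q_t(u)=0$, then $P(u)=0$ almost surely and
the term vanishes. The function $y\mapsto d(y^2,1)$ and its derivative
vanish at $y=1$, and its second derivative is $4+4\ln y$. Taylor's
theorem and homogeneity give
\begin{equation}
d(a,b)\le(\sqrt a-\sqrt b)^2\big(2+\ln_+(a/b)\big).\label{eq:dh}
\end{equation}
We bound the two factors in $L^4$.

Fix $u$. Markov's inequality, applied given $X^t$, shows that
$\PP(P(u)>zq_t(u))\le1/z$ for $z\ge1$. Thus
\begin{equation}
\big\|2+\ln_+(P(u)/q_t(u))\big\|_4\le C.\label{eq:log}
\end{equation}

A binomial variable $N$ with mean $\lambda$ satisfies
$\E(\sqrt N-\sqrt\lambda)^8\le C$. For $\lambda\le1$, this follows by
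bounding the integrand by $(N-\lambda)^4$. For $\lambda>1$, bound it by
$(N-\lambda)^8/\lambda^4$ and use $\E(N-\lambda)^8\le C\lambda^4$.

Let $N_u$ be the count of $u$ in $X^t$. Let $P'$ be a conditionally
independent draw from the posterior, so that $(P',X^t)$ and $(P,X^t)$
have the same law. Since $b\mapsto(\sqrt a-\sqrt b)^2$ is convex,
\begin{align*}
\Big\|\big(\sqrt{P(u)}-\sqrt{q_t(u)}\big)^2\Big\|_4
&\le\big\|\sqrt{P(u)}-\sqrt{P'(u)}\big\|_8^2\\
&\le4\big\|\sqrt{P(u)}-\sqrt{N_u/t}\big\|_8^2\\
&\le C/t.
\end{align*}
With \eqref{eq:dh}, \eqref{eq:log} and H\"older's inequality, this
gives $\|d(P(u),q_t(u))\|_2\le C/t$. Summing over $u$ finishes the
proof.
\end{IEEEproof}

\begin{lemma}\label{lem:delta}
For every prior and $n\ge1$, $\Delta_n\le Ck^{3/2}/n^2$.
\end{lemma}
\begin{IEEEproof}
Apply the function $q_{n+1}$ to the sequence produced in
Lemma~\ref{lem:dup}. This is a randomized estimator based on $X^n$, so
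\begin{align*}
D_n&\le\E\big[\Lambda_P(X^{n+1})\,\KL(P,q_{n+1})\big]\\
&\le D_{n+1}+\|\Lambda_P(X^{n+1})-1\|_2\,\|\KL(P,q_{n+1})\|_2.
\end{align*}
Lemmas~\ref{lem:dup} and~\ref{lem:moment} bound the two norms.
\end{IEEEproof}

\subsection{Upper bound on risk}

Fix a rule with $r$ cells, and put $Q_i=q_n(S_i(X^n))$. For $\eta>0$,
define the smoothed posterior mean by
\[
\hat M^\eta_i=\frac{Q_i+\eta}{1+r\eta}.
\]
The next proof uses one step of the Soft-Bayes update of Orseau,
Lattimore and Legg~\cite{OLL}. The use of an online update to witness a
gain from conditioning also appears in~\cite{ABH}.

\begin{lemma}\label{lem:update}
For every prior, rule and $\eta>0$,
\[
\E\,\chi^2(M,\hat M^\eta)\le r\eta+\frac{1+r\eta}{\eta}\,\Delta_n.
\]
\end{lemma}
\begin{IEEEproof}
Write $S_i=S_i(X^n)$. If $X_{n+1}\in S_i$, in which case $Q_i>0$ almost
surely, set
\[
q'(u)=\frac{q_n(u)}{1+\eta}
\left(1+\frac{\eta\,\ind(u\in S_i)}{Q_i}\right).
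\]
This is a distribution computed from $X^{n+1}$, and
\[
\KL(P,q_n)-\KL(P,q')=M_i\ln(1+\eta/Q_i)-\ln(1+\eta).
\]
Given $(P,X^n)$, the new sample falls in $S_i$ with probability $M_i$.
We use $\E\,\KL(P,q')\ge D_{n+1}$ and $z/(1+z)\le\ln(1+z)\le z$ to
obtain
\begin{align*}
\Delta_n&\ge\eta\,\E\Big[\sum_i\frac{M_i^2}{Q_i+\eta}-1\Big]\\
&=\eta\left(\frac{1+\E\,\chi^2(M,\hat M^\eta)}{1+r\eta}-1\right).
\end{align*}
Rearranging gives the claim.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
For $2\le r\le k\le n$,
\[
R_n^{\chi^2}(k,r)\le C\min\{\sqrt r\,k^{3/4},k\}/n.
\]
\end{theorem}
\begin{IEEEproof}
Let $\Delta_n^*$ be the supremum of $\Delta_n$ over priors, and fix a
rule and $\eta>0$. The estimators with all entries at least
$\eta/(1+r\eta)$ form a compact convex subset of a finite-dimensional
space. This set contains $\hat M^\eta$ for every prior, with $Q$ chosen
arbitrarily on samples of probability zero. On this set, the average
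$\chi^2$ risk is continuous and convex in the estimator, and it is
affine in the prior.

By the minimax theorem~\cite{Sion}, the minimum over this set and the
supremum over finitely supported priors may be exchanged. Hence a
single estimator satisfies the bound of Lemma~\ref{lem:update}, with
$\Delta_n^*$ in place of $\Delta_n$, at every $p$. Optimizing over
$\eta$ gives
\begin{equation}
R_n^{\chi^2}(k,r)\le2\sqrt{r\Delta_n^*}+r\Delta_n^*.\label{eq:link}
\end{equation}
If $r\le\sqrt k$, Lemma~\ref{lem:delta} gives
$r\Delta_n^*\le Ck^2/n^2\le C$. The right side of \eqref{eq:link} is
then at most $C\sqrt r\,k^{3/4}/n$.

If $r>\sqrt k$, use $\hat p(u)=(N_u+1)/(n+k)$. Since
$p(u)\,\E[1/(N_u+1)]\le1/(n+1)$, we have
$\E\,\chi^2(p,\hat p)\le(k-1)/(n+1)$. Summing over the cells of any
partition cannot increase $\chi^2$.
\end{IEEEproof}

The theorem also holds when the rule outputs a channel $W(i|u)$ and
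$M_i=\sum_up(u)W(i|u)$. In Lemma~\ref{lem:update}, draw $i$ from
$W(\cdot|X_{n+1})$, replace $\ind(u\in S_i)$ by $W(i|u)$, and use
$\ln(1+wz)\ge w\ln(1+z)$ for $w\in[0,1]$. With $r=2$, this covers the
population risk of any learning algorithm under any loss with values in
$[0,1]$.

\section{Lower Bounds on the Minimax Risk}

As in~\cite{RTS}, we bound the minimax risk from below by a Bayes risk.
We allow the prior and the rule to depend on a random object $\omega$
that is known to the estimator. For each value of $\omega$, the Bayes
risk is at most $R_n^\ell(k,r)$, and hence so is its average over
$\omega$.

A Dirichlet prior cannot detect the cost of choosing the partition.
Whatever the rule, the posterior of $M$ is then Dirichlet with
parameters summing to at least $n$. The Bayes $\chi^2$ risk is at most
$(r-1)/(n+1)$. We therefore use discrete priors.

Bounded $k$ needs no construction. The minimax squared error for a
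Bernoulli parameter is $1/(4(1+\sqrt n)^2)$~\cite{LC}. Taking a fixed
event and using \eqref{eq:order}, we get
\begin{equation}
R_n^\ell(k,r)\ge\frac1{16n}\label{eq:bern}
\end{equation}
for each of our losses. From now on, $k$ is assumed to exceed a large
absolute constant.

\subsection{Lower Bounds via Lists of Forbidden Sets}
\label{sec:lists}

Let $\cX=\{0,1,\ldots,m\}$, where $300\le m=k-1<n$, and write
$[m]=\{1,\ldots,m\}$. For $A\subseteq[m]$, define
\[
p_A(0)=\frac{n}{n+|A|},\qquad
p_A(u)=\frac{\ind(u\in A)}{n+|A|},\quad u\in[m].
\]
Let $V(x^n)$ be the set of nonzero symbols in $x^n$, and let $N_0(x^n)$
be the number of zeros. Then
\begin{equation}
(n+|A|)^n\,p_A^n(x^n)=n^{N_0(x^n)}\,\ind(V(x^n)\subseteq A).
\label{eq:lik}
\end{equation}

Fix an integer $J\ge1$ and numbers $\mu_1,\ldots,\mu_J>0$, to be chosen
later. Put $\beta=1-e^{-1/J}$. Consider $J$ independent random lists,
the $j$th being $(B_{j,1},\ldots,B_{j,K_j})$ with
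$K_j\sim\mathrm{Poi}(\mu_j)$. The entries are independent subsets of
$[m]$, each containing every symbol independently with probability
$\beta$. Let $\omega$ denote the collection of lists, and $\nu$ its
probability mass function.

A \emph{selection} $a=(a_1,\ldots,a_J)$, with $1\le a_j\le K_j$, picks
one entry from each list. It forbids the symbols in these entries,
leaving
\[
A=A(\omega,a)=[m]\setminus\textstyle\bigcup_jB_{j,a_j}.
\]
We define the joint law of lists, selection and sample by
\begin{equation}
\PP(\omega,a,x^n)\propto\nu(\omega)\,(n+|A|)^n\,p_A^n(x^n).
\label{eq:joint}
\end{equation}
The total mass is positive and at most $(2n)^n\prod_j\mu_j$, so it can
be normalized. Given $(\omega,a)$, the sample is i.i.d.\ from $p_A$.
Thus \eqref{eq:joint} specifies a prior for each $\omega$. The marginal
law of $\omega$ is a reweighting of $\nu$, as in planted
models~\cite{ACO}.

The factor $(n+|A|)^n$ removes all interaction between the lists from
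the posterior. Call an entry a \emph{survivor} if it is disjoint from
$V=V(X^n)$.

\begin{lemma}\label{lem:post}
Given $X^n$, the $J$ pairs consisting of a list and its selected index
are independent. List $j$ has $1+\mathrm{Poi}(\lambda_j)$ survivors,
where
\[
\lambda_j=\mu_je^{-|V|/J}.
\]
Given their number, the survivors are independent subsets of
$[m]\setminus V$, each containing every symbol independently with
probability $\beta$. Given also the list, the selected entry is uniform
among its survivors.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:lik} and \eqref{eq:joint},
\[
\PP(\omega,a\mid x^n)\propto
\nu(\omega)\prod_j\ind(B_{j,a_j}\cap V=\emptyset).
\]
This gives independence and uniformity. Under $\nu$, an entry survives
with probability $(1-\beta)^{|V|}=e^{-|V|/J}$. So under $\nu$ there are
$\mathrm{Poi}(\lambda_j)$ survivors, with the stated conditional law.
Summing over $a_j$ weights the list by its number of survivors. This
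changes $\mathrm{Poi}(\lambda_j)$ into $1+\mathrm{Poi}(\lambda_j)$, and
leaves their law given that number unchanged.
\end{IEEEproof}

All the $\lambda_j$ depend on the sample through $|V|$ alone. The next
lemma confines this statistic to a window of length $4\sqrt m$.

\begin{lemma}\label{lem:window}
The law of $|V|$ does not depend on $J$ or on the $\mu_j$. Its mean
$\bar v$ satisfies $\bar v+2\sqrt m\le3m/4$, and
\[
\PP\big(\big||V|-\bar v\big|\le2\sqrt m\big)\ge1/2.
\]
\end{lemma}
\begin{IEEEproof}
Summing a function of the selected entries over $a$ and averaging under
$\nu$ gives $\prod_j\mu_j$ times its expectation for $J$ independent
entries. A symbol avoids $J$ independent entries with probability
$e^{-1}$. Hence
\[
\pi_i\triangleq\PP(|A|=i)\propto\binom mi(e-1)^{-i}(n+i)^n.
\]
The law of $|V|$ given $A$ depends only on $|A|$, so the first claim
follows.

With $\pi_{m+1}=0$, the ratio
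\[
\rho(i)=\frac{(i+1)\pi_{i+1}}{\pi_i}
=\frac{m-i}{e-1}\Big(1+\frac1{n+i}\Big)^n
\]
is decreasing on $\{0,\ldots,m\}$. Therefore
\begin{align*}
\E\big[|A|(|A|-1)\big]&=\E\big[|A|\,\rho(|A|)\big]\\
&\le\E|A|\;\E\rho(|A|)=(\E|A|)^2,
\end{align*}
and $\var|A|\le\E|A|\le m$.

Given $A$ with $|A|=i$, the count $|V|$ is a sum of $i$ pairwise
negatively correlated indicators. Its conditional variance is at most
$m$, and its conditional mean is
\[
g(i)=i\Big[1-\Big(1-\frac1{n+i}\Big)^n\Big]\le(1-e^{-1})m.
\]
Differentiation gives $|g'|\le1$ on $[0,m]$. Thus
$\var|V|\le m+\var|A|\le2m$, and Chebyshev's inequality gives the
probability bound. Finally, $(1-e^{-1})m+2\sqrt m\le3m/4$ for
$m\ge300$.
\end{IEEEproof}

A list has $\lambda_j$ of order one over a range of about $J$ values of
$|V|$. Staggering these ranges covers the window about $J^2/\sqrt m$
times. Each such list creates uncertainty about a set of mass about
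$m/(Jn)$. For a single event we take $J\asymp m^{1/4}$, and this is the
source of the exponent $3/4$.

\begin{lemma}\label{lem:lower}
For $2\le r\le k\le n$,
\[
R_n^{H^2}(k,r)\ge c\min\{\sqrt r\,k^{3/4},k\}/n.
\]
\end{lemma}
\begin{IEEEproof}
\emph{Parameters.} Set
\[
s=\min\{r-1,\lfloor\sqrt m\rfloor\},\qquad
J=\lceil2\sqrt s\,m^{1/4}\rceil,
\]
and $h=4\sqrt m/J$. Then $s\le J$ and $sh\le J$. Put
$t_j=\bar v-2\sqrt m+jh$ for $0\le j\le J$, and take $\mu_j=e^{t_j/J}$.
This is not circular, by the first claim of Lemma~\ref{lem:window}.

Call a sample \emph{typical} if $|V|\in[t_0,t_J]$. Typical samples have
probability at least $1/2$ and satisfy $m-|V|\ge m/4$. For a typical
sample, take the least $i\in\{0,\ldots,J-s\}$ with
$|V|\in[t_i,t_{i+s}]$, and let $\cJ=\{i+1,\ldots,i+s\}$. Every
$j\in\cJ$ has $\big|t_j-|V|\big|\le J$, and so
$\lambda_j\in[e^{-1},e]$. Given the sample, such a list has exactly two
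survivors with probability $\lambda_je^{-\lambda_j}\ge1/6$.

\emph{The rule.} Let $F_j$ be the first survivor in list $j$. For a
typical sample, the rule outputs the $s$ disjoint cells
\[
T_j=F_j\setminus\bigcup_{l\in\cJ,\ l\ne j}F_l,\qquad j\in\cJ,
\]
and one cell containing the rest of $\cX$. This uses $s+1\le r$ cells
and depends only on $(\omega,X^n)$. If the sample is not typical, or
some list has no survivor, the rule is arbitrary.

\emph{The loss in one cell.} Fix a typical sample and $j\in\cJ$.
Condition further on $\omega$, where list $j$ has exactly two survivors
$F_j,F_j'$, and on all $a_l$ with $l\ne j$. The estimate $z$ of
$p_A(T_j)$ is now fixed. By Lemma~\ref{lem:post}, $F_j$ and $F_j'$ are
equally likely to be the selected entry.

If $F_j$ is selected, then $p_A(T_j)=0$. If $F_j'$ is selected, then
$p_A(T_j)$ equals a number $w\ge U_j/(2n)$, where
\[
U_j=\Big|T_j\setminus
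\Big(F_j'\cup\bigcup_{l\ne j}B_{l,a_l}\Big)\Big|.
\]
The conditional expected loss in this cell is
\[
\tfrac12z+\tfrac12(\sqrt w-\sqrt z)^2\ge\frac w4\ge\frac{U_j}{8n}.
\]

\emph{Averaging.} A symbol outside $V$ is counted in $U_j$ if it lies
in $F_j$ and avoids at most $2J-1$ other survivors. These are $F_j'$
and, in each other list, at most the first survivor and the selected
one. Condition on the numbers of survivors and on the rank of each
selected entry among them. By Lemma~\ref{lem:post}, the survivors are
still independent with inclusion probability $\beta$. The conditional
mean of $U_j$ is therefore at least
\[
(m-|V|)\,\beta(1-\beta)^{2J}\ge\frac{m}{8e^2J},
\]
where we used $\beta\ge1/(2J)$. Summing over $j\in\cJ$, every estimator
has average risk at least
\[
\frac12\cdot s\cdot\frac16\cdot\frac1{8n}\cdot\frac m{8e^2J}.
\]
The lemma follows from $J\le3\sqrt s\,m^{1/4}$ and
$s\ge c\min\{r,\sqrt k\}$.
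\end{IEEEproof}

Theorem~\ref{thm:upper}, Lemma~\ref{lem:lower} and \eqref{eq:order}
together give the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all
$2\le r\le k\le n$ and $\ell\in\{H^2,\KL,\chi^2\}$,
\[
c\le\frac{n\,R_n^\ell(k,r)}{\min\{\sqrt r\,k^{3/4},k\}}\le C.
\]
\end{theorem}

\begin{corollary}\label{cor:info}
For $2\le k\le n$, the supremum of $I(X_{n+1};X_{n+2}\mid X^n)$ over
all mixtures of i.i.d.\ sequences on $k$ symbols has order
$k^{3/2}/n^2$.
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:cmi}, the supremum is $\Delta_n^*$.
Lemma~\ref{lem:delta} gives the upper bound, and in particular
$\Delta_n^*\le C$. Then \eqref{eq:link} and Theorem~\ref{thm:main},
with $r=2$, give $ck^{3/4}/n\le C\sqrt{\Delta_n^*}$.
\end{IEEEproof}

\subsection{Lower Bounds via Gaussian Codes}
\label{sec:gauss}

The preceding construction uses events of small probability, which
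contribute little to squared error when $n\gg k$. For that loss we
perturb the uniform distribution instead. We superpose orthogonal
random codes of length $b$, each at its decoding threshold. As in
finite-blocklength coding~\cite{PPV}, the information density of each
code fluctuates on the scale $\sqrt b$. Among $\sqrt b$ codes, one is
then likely to be ambiguous.

\begin{lemma}\label{lem:sq}
For every $k\ge2$,
\[
\liminf_{n\to\infty}nR_n^{\se}(k,2)\ge ck^{2/3}.
\]
\end{lemma}
\begin{IEEEproof}
\emph{Reduction.} Let $m$ be the largest power of two with $2m\le k$,
and use only the symbols $(u,y)\in[m]\times\{\pm1\}$. For
$\theta\in\mathbb R^m$ and large $n$, put
\[
p_\theta(u,y)=\big(1+y\theta_u\sqrt{m/n}\big)/(2m).
\]
For $f\in\{\pm1\}^m$, the set $\{(u,f_u):u\in[m]\}$ has probability
$\frac12+\langle\theta,f\rangle/(2\sqrt{mn})$. Fix a finitely supported
prior on $\theta$, and let the rule choose the $f$ that maximizes the
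posterior variance of $\langle\theta,f\rangle$.

Consider the log-likelihood ratios against $p_0$ of the points in the
support of the prior. By Taylor expansion and the central limit
theorem, their joint law under each such point converges to that for
the observation $Y=\theta+Z$, with $Z$ standard normal in
$\mathbb R^m$. The largest posterior variance is a bounded continuous
function of these ratios. Hence
\begin{equation}
\liminf_{n\to\infty}nR_n^{\se}(k,2)\ge
\frac1{4m}\,\E\max_f\var\big(\langle\theta,f\rangle\mid Y\big).
\label{eq:gauss}
\end{equation}

\emph{The prior.} Let $b=\lfloor m^{2/3}\rfloor$ and
$J=\lfloor m/b\rfloor\ge\lfloor\sqrt b\rfloor$. From an orthogonal
$m\times m$ matrix with entries $\pm m^{-1/2}$, take disjoint groups
$G_1,\ldots,G_J$ of $b$ columns. Set $\theta=\sum_jG_j\xi^{(j)}$, with
independent $\xi^{(j)}\in\{\pm1\}^b$. The blocks are independent under
the posterior. So the variance in \eqref{eq:gauss} is at least the
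contribution of any one block.

We now describe one block, dropping the index $j$ and writing $Y=\xi+Z$
for its observation in $\mathbb R^b$. For $U\sim N(1,1)$, define the
positive constants
\[
\iota=\E\ln(1+\tanh U),\qquad\gamma=\tfrac12\E(1-\tanh U)^2.
\]
Draw a codebook $w_1,\ldots,w_K$ of $K=\lceil e^{b\iota}\rceil$
independent uniform elements of $\{\pm1\}^b$. The codebooks of all
blocks form the public object $\omega$. With probability $1/2$, set
$a=0$ and draw $\xi$ uniformly from $\{\pm1\}^b$. Otherwise draw $a$
uniformly from $[K]$ and set $\xi=w_a$.

Write $L(w)=\prod_l(1+w(l)\tanh Y_l)$. The posterior weight of label
$0$ is proportional to $1$, and that of label $i\ge1$ to $L(w_i)/K$.
The posterior mean of $\xi$ given label $0$ is $\tanh Y$, taken
coordinatewise.

\emph{An ambiguous block.} Let $v=\xi-\tanh Y$, and write $|\cdot|_1$
and $|\cdot|_2$ for vector norms. For a constant $\kappa$, let $E$ be
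the event that $a\ne0$ and
\begin{gather*}
|\ln L(\xi)-b\iota|\le\kappa,\qquad|v|_2^2\ge\gamma b,\\
\textstyle\sum_{i\in[K],\,i\ne a}L(w_i)\le2K.
\end{gather*}
With the randomness of the codebook included, the variables
$U_l=\xi_lY_l$ are i.i.d.\ $N(1,1)$ and independent of $(a,\xi)$.
Moreover,
\[
\ln L(\xi)=\sum_l\ln(1+\tanh U_l),\quad v_l=\xi_l(1-\tanh U_l).
\]
The summands have positive variance and a finite third moment. By the
Berry--Esseen theorem, the first condition has probability at least
$2/\sqrt b$, for a large constant $\kappa$ and all large $b$. By
Chebyshev's inequality, the second fails with probability $O(1/b)$.
Given $(a,\xi,U_1,\ldots,U_b)$, each $L(w_i)$ with $i\ne a$ has mean
one, so the third holds with probability at least $1/2$. Thus
$\PP(E)\ge c/\sqrt b$.

The conditional probability of the third condition does not depend on
$\xi$. Hence $\xi$ remains uniform given $E$ and $U_1,\ldots,U_b$.
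Khintchine's inequality, applied to each coordinate of $Gv$, gives
\begin{equation}
\E\big[\,|Gv|_1\bigm|E\big]\ge c\sqrt{mb}.\label{eq:khin}
\end{equation}

On $E$, we have $e^{-\kappa}/2\le L(\xi)/K\le e^\kappa$, and the
unnormalized posterior weights sum to at most $3+e^\kappa$. So label
$0$ and the true label both have posterior probability at least $c$.
Their conditional means differ by $v$. The law of total variance gives,
on $E$,
\[
\max_f\var\big(\langle G\xi,f\rangle\mid Y,\omega\big)
\ge c\max_f\langle Gv,f\rangle^2=c|Gv|_1^2.
\]

\emph{Conclusion.} Since $J\ge\lfloor\sqrt b\rfloor$, the event $E$
occurs in some block with probability at least $c$. Use the first such
block. By independence of the blocks, \eqref{eq:khin} and Jensen's
inequality, the expectation in \eqref{eq:gauss}, averaged over
$\omega$, is at least $cmb$. This proves the lemma, as
$b\asymp k^{2/3}$.
\end{IEEEproof}

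Adding Theorem~\ref{thm:upper} and \eqref{eq:order}, we obtain the
following.

\begin{theorem}\label{thm:sq}
For $2\le k\le n$, we have $R_n^{\se}(k,2)\le Ck^{3/4}/n$. For each
$k\ge2$ and all sufficiently large $n$, we have
$R_n^{\se}(k,2)\ge ck^{2/3}/n$.
\end{theorem}

\section{Summary and Future Directions}

For $n\ge k$, the masses of an arbitrary sample-dependent partition
into $r$ cells can be estimated at a risk of order
$\min\{\sqrt r\,k^{3/4},k\}/n$. This order is optimal under KL, squared
Hellinger and $\chi^2$ loss.

Two questions remain open. The first is the exponent of $k$ under
squared error when $n\gg k$, which we have only placed in $[2/3,3/4]$.
The construction of Section~\ref{sec:lists} uses exact zeros in the
likelihood, and we do not know whether it has a Gaussian counterpart.

The second concerns computation. Our estimator comes from the minimax
theorem, as the solution of a convex program of exponential size. It
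would be useful to attain the same risk with an explicit estimator that,
like Good--Turing, only evaluates the rule on perturbed copies of the
sample.

\end{document}
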